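# Sample Complexity of Granger Causality Inference from Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of quantized samples needed to detect Granger causality from $x$ to $z$ is determined up to a factor of order $m^2$, where $m$ is the partial Markov order. The signals are jointly stationary and Gaussian, with variances of order one, a bounded spectral density, and spectral floors of order $\delta_x^2$ and $\delta_z^2$. The order $m$ is at least logarithmic in the inverse floors. The quantizers are memoryless and non-adaptive, with at most $L_x$ and $L_z$ thresholds per unit length. Put $N_w=\max\{1,(L_w\delta_w)^{-2}\}$ for $w=x,z$. First, it is proved that detecting a Geweke measure $f\le 2^{-10}$ takes at least of order $N_z\max\{N_x,N_z\}/f$ samples, for all such quantizers and all tests. Then, singular value tests on the causality matrix of Ahmadi, Nair and Weyer are shown to attain this bound within a factor of order $m^2$, under binary and under dithered uniform quantization. In particular, quantizing $z$ alone to a fixed number of bits can raise the sample size from quadratic to exponential in $m$.

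## 1 Introduction

A sensor that transmits a few bits per sample may preserve the causal relationship between two signals in principle, and still make it too expensive to detect. The designer of such a sensor needs to know how long a record is required, and which signal should receive the bits.

In Granger's definition [2], $x$ causes $z$ when the past of $x$ improves the prediction of $z$ from its own past. Geweke [3] measures the improvement by a logarithmic ratio of prediction error variances. The sensitivity of Granger causality to noise, filtering and subsampling is examined in [4].

Ahmadi, Nair and Weyer [1] study quantization. Under a partial Markov assumption, they characterize causality between Gaussian signals by the rank of a *causality matrix* of covariances. For binary data, they recover this rank through Van Vleck's formula [5]. For finer quantizers they give sufficient conditions, and optimizing their high-resolution condition calls for an exponentially finer quantizer on $z$ than on $x$ [1, Section 5.1]. Their covariance estimators are consistent, but convergence rates and statistical efficiency are left open.

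Finite-sample results on causal inference from unquantized Gaussian data include [6,7]. Covariance estimation from quantized data is treated in [8–10], with lower bounds that do not grow as the quantizer becomes coarser. A Cramér–Rao bound that does depend on the quantizer appears in [11], for regression on one predictor with independent samples. The view of quantization as an added noise floor is classical [12], and has recently been used to approximate entropy rates [13]. That view does not by itself give a lower bound. Undithered quantization errors are functions of the signal, so a nonlinear test might exploit them to see below the floor.

In this paper we bound the performance of all tests. The contributions, under the assumptions of Section 2, are as follows:

- We prove a lower bound on the sample size that is asymmetric in the two signals (Theorem 4.1). It is quadratic in the quantization noise of $z$, even when $x$ is observed exactly, and linear in that of $x$. To our knowledge, no earlier lower bound for Granger causality captures the dependence on resolution.
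- We attain the bound within a factor of order $m^2$, using dither and a whitened causality matrix (Theorem 5.1).
- We show that the binary criterion of [1], with a suitable threshold, is minimax optimal within the same factor (Theorem 6.1).

Section 2 states the main result. Section 3 presents an inequality for quantized Gaussian signals, and Section 4 applies it to two examples. Sections 5 and 6 give the tests, and Section 7 concludes. The longer proofs are in the appendices.

**Notation:** Time runs over $\mathbb Z$. We write $x_\ell^k=(x_\ell,\dots,x_k)$, and $x^k$ for the whole past up to time $k$. The letter $w$ stands for $x$ or $z$. The backward shift $B$ is identified with $\mathrm e^{-\mathrm i\omega}$, and white noise of unit variance has spectral density $1$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|a\|_\Gamma^2=a^T\Gamma a$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

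## 2 Sample complexity of Granger causality

Fix $\Lambda=50$, an integer $m\ge1$ and $\delta_x,\delta_z\in(0,1]$. Let $\delta=\min\{\delta_x,\delta_z\}$.

**Assumption 2.1.** The scalar signals $x,z$ are zero-mean, jointly stationary and Gaussian, with variances at least $1/\Lambda$. Furthermore:

i) $z$ is partially Markov of order $m$, that is, $E\{z_{k+1}\mid x^k,z^k\}$ is a linear function of $x^k_{k-m+1}$ and $z^k_{k-m+1}$;

ii) the spectral density matrix of $(x,z)$ satisfies
$$\Lambda^{-1}\operatorname{diag}(\delta_x^2,\delta_z^2)\preceq\Phi(\omega)\preceq\Lambda I .$$

The lower bound in ii) quantifies the requirement in [1] that the samples obey no deterministic relation. The strength of causality is measured by Geweke's quantity
$$F=\log\frac{\operatorname{Var}(z_{k+1}\mid z^k)}{\operatorname{Var}(z_{k+1}\mid x^k,z^k)},$$
which vanishes exactly when $x$ does not Granger cause $z$.

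**Definition 2.1 (Resolution).** A quantizer reports the cell, between consecutive thresholds, that contains its input. It has *resolution* $L\in\{1,2,\dots\}$ if each interval $[t,t+1)$ contains at most $L$ thresholds. Resolution $\infty$ means exact observation. A *scheme* of resolution $(L_x,L_z)$ applies a quantizer of resolution $L_w$ to each sample of $w$. The thresholds are known to the test. They may vary with time and may be random, but are independent of the signals.

**Remark 2.1.** This includes the binary, non-uniform and infinite-level uniform quantizers of [1], with or without dither. It excludes filtering before quantization and thresholds that adapt to the data.

**Definition 2.2 (Sample Complexity).** Given $f>0$, a test is *reliable* if it distinguishes $F=0$ from $F\ge f$ with error probability at most $1/4$, for all such pairs satisfying Assumption 2.1. Let $n^*$ be the least number of consecutive samples for which some scheme of resolution $(L_x,L_z)$ admits a reliable test.

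Define
$$N_w=\max\Big\{1,\frac1{L_w^2\delta_w^2}\Big\},\qquad \mathcal N=N_z\max\{N_x,N_z\}.$$
Thus $N_w$ compares the squared cell width with the spectral floor of $w$.

**Assumption 2.2.** $m\ge80\log(2/\delta)$ and $0<f\le2^{-10}$.

**Theorem 2.1.** *Under Assumption 2.2, for all resolutions $L_x,L_z$,*
$$c\,\frac{\mathcal N}{f}\le n^*\le C\,m^2\,\frac{\mathcal N}{f}.$$

**Proof.** Combine Theorems 4.1 and 5.1. ∎

At the smallest permitted order, the two bounds differ by a factor of order $\log^2(2/\delta)$, whereas $\mathcal N$ can be as large as $\delta^{-4}$.

**Corollary 2.1.** *Let $m\ge56$, $\delta_x=\delta_z=2\mathrm e^{-m/80}$ and $f=2^{-10}$. Without quantization, $Cm^2$ samples suffice. If the quantizers of $z$ have at most $2^b$ cells, then every reliable test needs at least $c\,16^{-b}\mathrm e^{m/20}$ samples, even when $x$ is observed exactly.*

**Proof.** In the first case $\mathcal N=1$. In the second, $\mathcal N\ge N_z^2\ge(2^b\delta_z)^{-4}$. ∎

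**Corollary 2.2.** *Suppose Assumption 2.2 holds, $\delta_x=\delta_z$, and $L$ is a positive integer. Among the resolutions with $L_xL_z\le L^2$, the choice $L_x=L_z=L$ minimizes $n^*$ within a factor $Cm^2$.*

**Proof.** We have $\mathcal N\ge N_xN_z\ge\max\{1,(L\delta)^{-4}\}$, with equality for that choice. ∎

**Remark 2.2.** The observation in [1] that $z$ is the more critical signal is therefore a property of the problem itself. With equal floors, refining $x$ beyond the resolution of $z$ leaves $\mathcal N$ unchanged. However, the exponential imbalance that optimizes the sufficient condition of [1] is not needed for sample efficiency, since an equal division of the bits already minimizes $\mathcal N$.

## 3 Distance between quantized Gaussian signals

In this Section we show that power in one frequency band masks small spectral changes at all frequencies. Let $\mathcal I=[-\pi/3,\pi/3]$, and define
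$$\tau_w=\max\{\delta_w,1/L_w\}=\delta_w\sqrt{N_w},\qquad D=\operatorname{diag}(\tau_x,\tau_z).$$

**Theorem 3.1.** *Let two zero-mean, jointly stationary Gaussian pairs have bounded spectral densities satisfying*
$$\Phi_0,\Phi_1\succeq\tfrac1{32}\operatorname{diag}(\delta_x^2+1_{\mathcal I},\ \delta_z^2+1_{\mathcal I}).\tag{1}$$
*For any scheme of resolution $(L_x,L_z)$, the total variation distance between the laws of $n$ quantized samples, together with their thresholds, is at most*
$$C\sqrt n\ \sup_\omega\big\|D^{-1}\big(\Phi_1(\omega)-\Phi_0(\omega)\big)D^{-1}\big\|.\tag{2}$$

**Proof.** See Appendix A. ∎

**Remark 3.1.** The data processing inequality gives (2) only with $\delta_w$ in place of $\tau_w$, which would yield just $n^*\ge c/f$. Theorem 3.1 gives the bound one would obtain if Gaussian white noise of variance $L_w^{-2}$ had been added to $w$. It requires no dither.

## 4 Granger causality hidden by quantization

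We now place the causal influence in a band where both signals are weak.

### 4.1 Preliminaries

Let $e,e',\xi$ be independent Gaussian white noises of unit variance. A real polynomial is called *stable* if it has no zeros in the closed unit disc.

**Lemma 4.1.** *Let $P,P'$ be stable polynomials of degree at most $p$, let $\alpha\in\mathbb R$, and let $h=\sum_{j=1}^rh_jB^{-j}$ have real coefficients and modulus at most $1$ on the unit circle. Suppose*
$$P(B)z=e,\qquad P'(B)x=\xi+(\alpha+h)e .$$
*Then $z$ is partially Markov of order $p+r$, and $F\ge\frac12\sum_jh_j^2$.*

**Proof.** See Appendix B. ∎

Let $d$ be the least positive odd integer with $d\ge7\log(1/\delta)$. We use Herrmann's maximally flat filter [14],
$$\psi(\omega)=\sum_{j>d/2}\binom dj s^j(1-s)^{d-j},\qquad s=\sin^2(\omega/2).$$
It is an even trigonometric polynomial of degree at most $d$, with values in $[0,1]$. By symmetry and monotonicity of the binomial tail, $\psi\ge1/2$ for $\pi/2\le|\omega|\le\pi$. On $\mathcal I$ we have $s\le1/4$, so
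$$\psi\le\big(4s(1-s)\big)^{d/2}\le(3/4)^{d/2}\le\delta .$$

By the Fejér–Riesz theorem, there are stable polynomials $A_w$ of degree at most $2d$ with $|A_w|^2=1+\psi^2/\delta_w^2$ on the circle. The spectra $S_w=|A_w|^{-2}$ satisfy
$$\delta_w^2/2\le S_w\le1,\qquad S_w\ge1/2\ \text{ on }\mathcal I,\qquad \psi^2S_w\le\delta_w^2.\tag{3}$$

Finally, put
$$\theta=8\sqrt f\le\tfrac14,\qquad h=\theta B^{-(2d+1)}\psi^2,\qquad \bar h=\theta B^{2d+1}\psi^2 .$$
The filter $h$ contains only the powers $B^{-1},\dots,B^{-(4d+1)}$, and
$$\tfrac12\sum_jh_j^2=\frac{\theta^2}{4\pi}\int_{-\pi}^{\pi}\psi^4\,d\omega\ge\frac{\theta^2}{64}=f.\tag{4}$$
The polynomial $1+\bar h$ is stable, by the maximum principle.

### 4.2 Two examples

Each example consists of a non-causal and a causal pair.

| Pair | Equation for $z$ | Equation for $x$ |
|---|---|---|
| I, non-causal | $A_zz=e$ | $A_xx=\xi+he'$ |
| I, causal | $A_zz=e$ | $A_xx=\xi+he$ |
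| II, non-causal | $A_zz=e$ | $A_xx=(1+h)\xi+e$ |
| II, causal | $(1+\bar h)A_zz=e$ | $A_xx=\xi+(1+h)e$ |

With $q=|1+h|^2\in[9/16,25/16]$, the spectral densities of $(A_xx,A_zz)$ are, in the same order,
$$\begin{bmatrix}1+|h|^2&0\\0&1\end{bmatrix},\quad
\begin{bmatrix}1+|h|^2&h\\\bar h&1\end{bmatrix},\quad
\begin{bmatrix}1+q&1\\1&1\end{bmatrix},\quad
\begin{bmatrix}1+q&1\\1&1/q\end{bmatrix}.\tag{5}$$

**Theorem 4.1.** *Under Assumption 2.2, every reliable test based on a scheme of resolution $(L_x,L_z)$ uses at least $c\,\mathcal N/f$ samples.*

**Proof.** In both non-causal pairs, $e_{k+1}$ is independent of $(x^k,z^k)$. Hence $F=0$, and $z$ is partially Markov of order $2d$. In both causal pairs, Lemma 4.1 and (4) give $F\ge f$ and a partial Markov order at most
$$(6d+1)+(4d+1)\le70\log(1/\delta)+22\le m .$$

Each matrix in (5) has trace at most $4$ and determinant at least $1/2$, so its eigenvalues lie in $[1/8,4]$. Therefore all four pairs satisfy
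$$\tfrac18\operatorname{diag}(S_x,S_z)\preceq\Phi\preceq4I .$$
By (3), they satisfy (1) and Assumption 2.1, with variances at least $1/48$.

In Example I, only the cross-spectrum differs between the two pairs. The difference has modulus $\theta\psi^2\sqrt{S_xS_z}\le\theta\delta_x\delta_z$. The supremum in (2) is thus at most $\theta/\sqrt{N_xN_z}$.

In Example II, only the spectrum of $z$ differs. Since $|h|\le1/4$, the difference has modulus
$$S_z|1/q-1|\le4|h|S_z\le4\theta\delta_z^2 .$$
The supremum in (2) is thus at most $4\theta/N_z$.

A reliable test forces a total variation distance of at least $1/2$ in each example. Theorem 3.1 gives $n\ge cN_xN_z/f$ and $n\ge cN_z^2/f$. ∎

**Remark 4.1.** Example II is the source of the asymmetry. Its two pairs have the same law for $x$ and the same cross-covariances at every lag. Causality is decided by a small change in the spectrum of $z$, at frequencies where $z$ is weak.

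## 5 Granger causality under uniform quantization

Define the window
$$s_k=(z_{k+1},z_k,\dots,z_{k-m+1},x_k,\dots,x_{k-m+1})^T .$$
A record of $n+m$ samples contains $n$ windows. Let $\mathcal Z\subset\mathbb R^{2m+1}$ consist of the vectors supported on the $z$-coordinates, and $\mathcal V$ of those whose first coordinate is zero. For symmetric $\Gamma$ and positive definite $\Omega$, set
$$\kappa(\Gamma;\Omega)=\min_{0\ne a\in\mathcal Z}\ \max_{0\ne v\in\mathcal V}\ \frac{a^T\Gamma v}{\|a\|_\Omega\|v\|_\Omega}.$$
When $\Gamma$ is the covariance of $s_k$, $\kappa(\Gamma;I)$ is the smallest singular value of the causality matrix $C_G^{x\to z}(m,m)$ of [1]. A general $\Omega$ whitens the rows and columns of that matrix.

We quantize $w$ uniformly with step $1/L_w$ and subtractive dither. That is, an independent variable uniform on one cell is added before rounding and subtracted afterwards. The errors are then independent, uniformly distributed, and independent of the signals [15].

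Let $\Theta$ be the covariance of the errors in one window. It is diagonal, with entries $1/(12L_w^2)$. Let $\hat\Gamma^Q=\frac1n\sum_ks_k^Q(s_k^Q)^T$ be formed from the quantized windows, and define
$$\hat\kappa=\kappa(\hat\Gamma^Q-\Theta;\ \hat\Gamma^Q).$$
The subtraction of $\Theta$ is Sheppard's correction [12].

**Theorem 5.1.** *There are absolute constants $C_1,C_2$ such that, under Assumption 2.2, the test that declares causality when $\hat\kappa>4C_1m/\sqrt n$ is reliable for $n\ge C_2m^2\mathcal N/f$.*

**Proof.** See Appendix C. ∎

**Remark 5.1.** The test does not use $\delta_x$, $\delta_z$ or $f$, and $x$ need not have a finite Markov order.

## 6 Granger causality under binary quantization

Now let only the signs of the samples be observed, without dither. Then $L_x=L_z=1$ and $\mathcal N=(\delta_z\delta)^{-2}$.

Following [1, Section 3], let $R$ be the causality matrix with correlation coefficients in place of covariances. For each required lag, average $n$ products of signs to obtain $\hat\gamma$, and estimate the correlation by $\sin(\pi\hat\gamma/2)$. Denote the resulting matrix by $\hat R$.

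**Theorem 6.1.** *There are absolute constants $C_3,C_4$ such that, under Assumption 2.2, the test that declares causality when $\sigma_{\min}(\hat R)>C_3m/\sqrt n$ is reliable for $n\ge C_4m^2/(\delta_z^2\delta^2f)$.*

**Proof.** See Appendix D. ∎

**Remark 6.1.** Theorem 4.1 applies to every binary scheme in Definition 2.1. Hence other thresholds, dither, higher-order moments and the exact likelihood can together improve this worst-case sample size by at most a factor $Cm^2$.

## 7 Conclusions

For memoryless, non-adaptive quantizers, and under Assumptions 2.1 and 2.2, the sample complexity of Granger causality is $N_z\max\{N_x,N_z\}/f$ up to a factor of order $m^2$. The second-order approach of [1] is therefore close to the best possible in the worst case, although the cost of quantization can be exponential in the Markov order.

The exact dependence on $m$ at fixed floors remains open, as does the range $m<80\log(2/\delta)$. The constants have not been optimized, and the one in Theorem 3.1 is too large for numerical design. Adaptive and predictive encoders require a separate analysis.

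## Appendix A. Proof of Theorem 3.1

The proof uses Price's theorem [16] and Gaussian integration by parts as in Malliavin calculus [17]. Lemma A.1 is an inequality of the type used in super-resolution [18]. Lemma A.2 adapts the eigenvalue counting behind Lifshitz tails [19]. Both lemmas are proved here.

Let $\Pi$ be the $n\times n$ Toeplitz matrix with symbol $1_{\mathcal I}$, so that
$$\Pi_{ii}=\tfrac13,\qquad \Pi_{ij}=\frac{\sin(\pi(i-j)/3)}{\pi(i-j)}\quad(i\ne j),\qquad 0\prec\Pi\preceq I .$$
Put $\ell=10^5$.

### A.1 Two lemmas

**Lemma A.1.** *Let $r\ge1$ be an integer. Suppose $J\subset\{1,\dots,n\}$ has at most $r$ points among any $\ell r$ consecutive integers. Then $u^T\Pi u\ge\mathrm e^{-24r}|u|^2$ for every $u$ supported on $J$.*

**Proof.** For $i\in J$, define
$$v_i(t)=\Big(\frac{\sin(t/4r)}{t/4r}\Big)^{4r}\prod_{j\in J,\ 0<|j-i|<\ell r}\Big(1-\frac t{j-i}\Big).$$
The product has at most $r$ factors for each sign of $j-i$. Hence $v_i$ is entire of exponential type $1$, and is $O(t^{-2})$ on the real line. By the Paley–Wiener theorem, the Fourier transform of the sequence $(v_i(t))_{t\in\mathbb Z}$ is supported in $[-1,1]\subset\mathcal I$.

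For integer $t$, the modulus of the product is at most
$$\prod_{j=1}^r(1+|t|/j)^2=\binom{|t|+r}{r}^2 .$$
This is at most $4^{2r}$ for $|t|\le r$, and at most $(2\mathrm e|t|/r)^{2r}$ for $|t|\ge r$. The first factor of $v_i$ is at most $\min\{1,(4r/|t|)^{4r}\}$. As $32\mathrm e<87$,
$$|v_i(t)|\le V(t):=\Big(\frac{87r}{\max\{r,|t|\}}\Big)^{2r}.$$
Comparison with integrals gives
$$\sum_tV(t)\le87^{2r}(2r+3)\le\mathrm e^{11r},\qquad
\sum_{|t|\ge\ell r}V(t)\le2(87/\ell)^{2r}(1+\ell)\le\tfrac12 .$$

Let $v(t)=\sum_{i\in J}u_iv_i(t-i)$. Young's inequality and the first sum give $|v|\le\mathrm e^{11r}|u|$. For $i,j\in J$ with $|i-j|<\ell r$, we have $v_i(j-i)=1_{i=j}$. The second sum therefore gives $\sum_ju_jv(j)\ge|u|^2/2$.

Since the transform of $v$ is supported in $\mathcal I$, Parseval's identity and the Cauchy–Schwarz inequality yield
$$|u|^2/2\le(u^T\Pi u)^{1/2}\,\mathrm e^{11r}|u| .$$
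The claim follows. ∎

**Lemma A.2.** *There is an absolute $p_0\in(0,1)$ with the following property. Let $\mathcal B\subset\{1,\dots,n\}$ be a random set with $P(J\subset\mathcal B)\le p_0^{|J|}$ for every $J$. Let $W\succeq0$ be a random diagonal matrix with $W_{jj}=1$ for $j\notin\mathcal B$. Then*
$$E\operatorname{tr}(\Pi+W)^{-8}\le Cn .$$

**Proof.** Let $\mathcal B_r$ consist of the points of $\mathcal B$ that lie in some block of $\ell r$ consecutive integers containing more than $r$ points of $\mathcal B$. A union bound over blocks and their subsets gives
$$E|\mathcal B_r|\le n\,\ell r\,2^{\ell r}p_0^r\le n(4^\ell p_0)^r .$$
The set $\mathcal B\setminus\mathcal B_r$ satisfies the hypothesis of Lemma A.1.

Let $u$ vanish on $\mathcal B_r$, and put $q=u^T(\Pi+W)u$. Write $u=u'+u''$, with $u'$ supported on $\mathcal B\setminus\mathcal B_r$ and $u''$ supported outside $\mathcal B$. Then $|u''|\le\sqrt q$ and
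$$\mathrm e^{-12r}|u'|\le\|u'\|_\Pi\le\|u\|_\Pi+|u''|\le2\sqrt q .$$
Thus $|u|^2\le5\mathrm e^{24r}q$. By the Courant–Fischer theorem, at most $|\mathcal B_r|$ eigenvalues of $(\Pi+W)^{-1}$ exceed $5\mathrm e^{24r}$. Hence
$$E\operatorname{tr}(\Pi+W)^{-8}\le n\sum_{r\ge0}(4^\ell p_0)^r\big(5\mathrm e^{24(r+1)}\big)^8 .$$
Choose $p_0$ so that $4^\ell\mathrm e^{192}p_0=1/2$. ∎

### A.2 Interpolation between the two laws

We condition on the thresholds. Let $Y\in\mathbb R^{2n}$ list the rescaled samples $x_k/\tau_x$ and $z_k/\tau_z$, and let $\Sigma_0,\Sigma_1$ be its covariances under the two laws. Put $H=\Sigma_1-\Sigma_0$ and $\Sigma_t=\Sigma_0+tH$ for $0\le t\le1$. The norm $\|H\|$ is at most the supremum in (2). Write $E_t$ for expectation under $Y\sim N(0,\Sigma_t)$.

Call the signal $w$ *coarse* if $1/L_w>\delta_w$, and *fine* otherwise. Let $K$ be block diagonal, with block $\Pi$ for a coarse signal and $I$ for a fine one. Since $\tau_w\le1$, condition (1) gives $\Sigma_t\succeq K/32$. We may therefore write
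$$Y=T\xi+Y',\qquad T=(K/32)^{1/2},$$
where $\xi$ is a standard Gaussian vector independent of $Y'$.

Let $\eta\in(0,1/2)$ be an absolute constant, to be chosen shortly. For each coarse coordinate $j$, take a smooth $\chi_j:\mathbb R\to[0,1]$ that equals $0$ within distance $\eta$ of the rescaled thresholds and $1$ at distance at least $2\eta$. Convolving an indicator with a fixed bump function gives such a $\chi_j$, with derivatives bounded in terms of $\eta$ only. For fine coordinates put $\chi_j=0$. Define
$$W(y)=\operatorname{diag}\big(\chi_j(y_j)\big),\qquad G(y)=\big(K+W(y)\big)^{-1}.$$

We claim that $\eta$ can be chosen so that
$$E_t\operatorname{tr}G(Y)^8\le Cn,\qquad 0\le t\le1.\tag{A.1}$$
A fine block contributes $n$. For a coarse signal, let $\mathcal B$ be the set of times at which the unscaled sample $w_k$ lies within $2\eta/L_w$ of a threshold. This neighbourhood of the thresholds has measure at most $12\eta$ in each unit interval. A Gaussian variable with variance $1/96$ and any mean thus falls in it with probability at most $C\eta$.

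By (1), the unscaled samples of $w$ have covariance at least $\Pi/32$. On one residue class of times modulo $3$, this matrix equals $I/96$. The samples in such a class are therefore independent $N(0,1/96)$ variables plus an independent vector. Every set $J$ has at least $|J|/3$ points in one class, so
$$P(J\subset\mathcal B)\le(C\eta)^{|J|/3}\le p_0^{|J|}$$
for small enough $\eta$. Lemma A.2 now proves (A.1).

### A.3 Bound on the derivative of a test

Let $\varphi:\mathbb R^{2n}\to[0,1]$ be a measurable function of the quantizer outputs. It suffices to prove
$$|E_1\varphi-E_0\varphi|\le C\sqrt n\,\|H\|.\tag{A.2}$$
We replace $\varphi$ by its convolution with a smooth probability kernel of radius less than $\eta/2$. The original case follows by dominated convergence as the radius tends to zero.

For a coarse coordinate $j$, the derivative $\partial_j\varphi$ vanishes wherever $y_j$ is farther than $\eta/2$ from the rescaled thresholds. Hence $W\nabla^2\varphi=0=(\nabla^2\varphi)W$. This gives the identity
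$$\nabla^2\varphi=GK(\nabla^2\varphi)KG .$$

Price's theorem states that $\frac d{dt}E_t\varphi=\frac12E_t\operatorname{tr}(H\nabla^2\varphi)$. Since $\nabla_\xi^2\varphi=T(\nabla^2\varphi)T$ and $K=32T^2$, we obtain
$$\frac d{dt}E_t\varphi=512\,E_t\operatorname{tr}(M\nabla_\xi^2\varphi),\qquad M=TGHGT .$$
As $K\succ0$, the matrix $M$ is smooth and bounded, with bounded derivatives.

Now let $\partial_i$ denote differentiation in $\xi_i$, and put $\partial_i^*=\xi_i-\partial_i$. Two integrations by parts give
$$\frac d{dt}E_t\varphi=512\,E_t\{\varphi Z\},\qquad Z=\sum_{i,j}\partial_i^*\partial_j^*M_{ij}.\tag{A.3}$$
The relation $\partial_i\partial_j^*=\partial_j^*\partial_i+1_{i=j}$ implies, for a smooth vector field $U$ of polynomial growth together with its derivatives,
$$E\Big(\sum_i\partial_i^*U_i\Big)^2=E|U|^2+E\sum_{i,j}\partial_iU_j\,\partial_jU_i\le E|U|^2+E\|\nabla_\xi U\|_F^2 .$$
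Apply this to $U_i=\sum_j\partial_j^*M_{ij}$, noting that $\partial_lU_i=M_{il}+\sum_j\partial_j^*\partial_lM_{ij}$. Then apply it to the rows of $M$ and of $\partial_lM$. The result is
$$E_tZ^2\le3E_t\big\{\|M\|_F^2+\|\nabla_\xi M\|_F^2+\|\nabla_\xi^2M\|_F^2\big\},\tag{A.4}$$
where each squared norm is the sum of the squares of all entries.

Since $\|T\|\le1$, the right side of (A.4) does not decrease if $M$ is replaced by $X=GHG$ and the derivatives are taken in $y$. For independent uniform sign vectors $s,s'\in\{\pm1\}^{2n}$, the directional derivatives in $y$ satisfy
$$\|\nabla X\|_F^2=E_s\|\partial_sX\|_F^2,\qquad \|\nabla^2X\|_F^2=E_{s,s'}\|\partial_s\partial_{s'}X\|_F^2 .$$

We have $\partial_sG=-G(\partial_sW)G$. The diagonal matrices $\partial_sW$ and $\partial_s\partial_{s'}W$ have operator norm at most $C$. Thus each of $X$, $\partial_sX$ and $\partial_s\partial_{s'}X$ is a sum of a bounded number of products. Each product contains one factor $H$, at most two such diagonal factors, and $r\le4$ factors $G$.

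By Hölder's inequality for Schatten norms, the squared Frobenius norm of such a product is at most $C\|H\|^2\operatorname{tr}G^{2r}$. Since $G\succeq I/2$, this is at most $C\|H\|^2\operatorname{tr}G^8$. Hence (A.1) and (A.4) give $E_tZ^2\le Cn\|H\|^2$. Integrating (A.3) over $t$ proves (A.2). ∎

## Appendix B. Proof of Lemma 4.1

Put
$$u_t=P'(B)x_t-\alpha P(B)z_t=\xi_t+\sum_{j=1}^rh_je_{t+j}.$$
By stability, $(x^k,z^k)$ and $(u^k,e^k)$ generate the same $\sigma$-field. Subtracting the known terms in $e^k$ from each $u_t$, we see that this field is generated by $e^k$, $\xi^{k-r}$ and
$$\tilde u_t=\xi_t+\sum_{j>k-t}h_je_{t+j},\qquad k-r<t\le k .$$

The collection $(e^k,\xi^{k-r})$ is independent of $(e_{k+1},\tilde u)$. Hence $E\{e_{k+1}\mid x^k,z^k\}$ is linear in $\tilde u$. Moreover,
$$\tilde u_t=u_t-\sum_{j\le k-t}h_jP(B)z_{t+j}$$
involves $x,z$ only at the times $k-r-p+1,\dots,k$. Together with $P(B)z=e$, this proves the partial Markov property.

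Let $\gamma=\sum_jh_j^2$ and $y=\sum_jh_ju_{k+1-j}$, which is a function of the joint past. Then $E\{e_{k+1}y\}=\gamma$. The spectral density of $u$ is $1+|h|^2\le2$, so $Ey^2\le2\gamma$. Therefore $\operatorname{Var}(e_{k+1}\mid x^k,z^k)\le1-\gamma/2$, while $\operatorname{Var}(e_{k+1}\mid z^k)=1$. It follows that $F\ge-\log(1-\gamma/2)\ge\gamma/2$. ∎

## Appendix C. Proof of Theorem 5.1

Put $\epsilon=C_1m/\sqrt n$. We choose $C_1$ large, and then $C_2$ large in terms of $C_1$. In particular, we may assume $\epsilon\le\sqrt f/20$.

### C.1 Preliminaries

For $\Gamma\succ0$ write $\kappa(\Gamma)=\kappa(\Gamma;\Gamma)$. Let $r_{xz}$ be the minimum of $\|a\|_\Gamma^2$ over all $a$ with $a_1=1$, and let $r_z$ be the same minimum restricted to $\mathcal Z$. The squared $\Gamma$-distance from any $a$ to $\mathcal V$ is $a_1^2r_{xz}$. Hence
$$\kappa(\Gamma)^2=1-r_{xz}/r_z,\tag{C.1}$$
and the minimum defining $\kappa(\Gamma)$ is attained with $a_1=1$.

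For zero-mean, jointly stationary Gaussian scalar signals $y,y'$, Isserlis' formula gives
$$\operatorname{Var}\Big(\frac1n\sum_{k=1}^ny_ky_k'\Big)=\frac{\operatorname{tr}(\Sigma_y\Sigma_{y'})+\operatorname{tr}(\Sigma_{yy'}^2)}{n^2}\le\frac2n\operatorname{Var}(y_0)\sup_\omega\Phi_{y'}(\omega).\tag{C.2}$$
Here the $\Sigma$'s are the $n\times n$ covariance blocks, and each trace is at most $\operatorname{tr}(\Sigma_y)\|\Sigma_{y'}\|$.

We also use the self-normalized inequality [20, Theorem 1]. Let $\phi_k$ be vectors adapted to a filtration $(\mathcal F_k)$. Let $\zeta_{k+1}\sim N(0,\varsigma^2)$ be $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. For $\lambda>0$, put
$$V=\lambda I+\sum_{k=1}^n\phi_k\phi_k^T,\qquad g=\sum_{k=1}^n\zeta_{k+1}\phi_k .$$
Then $\|g\|_{V^{-1}}^2\le\varsigma^2\log\big(\det(V/\lambda)/\alpha^2\big)$ with probability at least $1-\alpha$.

Suppose $\phi_k$ has at most $2m$ entries, each with second moment at most $\Lambda$. Bounding the determinant through the trace and applying Markov's inequality gives, with probability at least $0.98$,
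$$\|g\|_{V^{-1}}^2\le C\varsigma^2m\log(2+n/\lambda).\tag{C.3}$$

**Lemma C.1.** *Let $S$ be a fixed $n\times(2m+1)$ matrix and $\Xi\succeq0$ a diagonal matrix. Let the rows of $U$ be consecutive windows of two independent i.i.d. sequences with mean $0$, variance $1$ and fourth moment at most $3$. Put $\Omega=S^TS/n+\Xi$. With probability at least $0.99$,*
$$(1-\epsilon)\Omega\preceq\tfrac1n(S+U\Xi^{1/2})^T(S+U\Xi^{1/2})\preceq(1+\epsilon)\Omega .$$

**Proof.** Let the columns of $O$ be an orthonormal basis of the range of $S$. Expanding the square shows that the two inequalities hold with $\epsilon$ replaced by
$$\|O^TU\|/\sqrt n+\|U^TU/n-I\| .$$
Each entry of $O^TU$ has mean zero and variance $1$. Each entry of $U^TU-nI$ is a sum of $n$ uncorrelated centred terms of variance at most $2$. The displayed quantity thus has expectation at most $Cm/\sqrt n$, and Markov's inequality completes the proof. ∎

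### C.2 The unquantized statistic

Let $\Gamma=E\{s_ks_k^T\}$ and $\hat\Gamma=\frac1n\sum_ks_ks_k^T$. By Assumption 2.1, $(x,z)$ is distributed as Gaussian white noise of covariance $\Lambda^{-1}\operatorname{diag}(\delta_x^2,\delta_z^2)$ plus an independent process. Conditioning on the latter and using Lemma C.1, we have with probability at least $0.99$
$$\hat\Gamma\succeq(2\Lambda)^{-1}\operatorname{diag}(\delta_z^2I_{m+1},\delta_x^2I_m).\tag{C.4}$$

Let $e_{k+1}$ and $\nu_{k+1}$ be the errors in predicting $z_{k+1}$ from $z^k$ and from $(x^k,z^k)$. Both are white. Their variances are $\sigma^2$ and $\sigma_\nu^2=(1-\beta)\sigma^2$, where $\beta=1-\mathrm e^{-F}$. By the partial Markov property, $\nu_{k+1}=u^Ts_k$ for some $u$ with $u_1=1$. With probability at least $0.99$,
$$\sigma_\nu^2/2\le\|u\|_{\hat\Gamma}^2\le2\sigma_\nu^2.\tag{C.5}$$

Apply (C.3) with $\zeta=\nu$, $\lambda=n\delta^2$, and $\phi_k$ the last $2m$ entries of $s_k$. By Assumption 2.2, the logarithm is at most $Cm$. By (C.4), $\|v\|_V^2\le(2\Lambda+1)n\|v\|_{\hat\Gamma}^2$ for $v\in\mathcal V$. Using (C.5), we get
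$$|u^T\hat\Gamma v|\le\epsilon\|u\|_{\hat\Gamma}\|v\|_{\hat\Gamma}\qquad\text{for all }v\in\mathcal V.\tag{C.6}$$

Suppose $F=0$. The two predictors then coincide, so the part of $u^Ts_k$ that involves $x$ is a function of $z$. The white noise component of $x$ forces this part to vanish. Thus $u\in\mathcal Z$, and (C.6) gives
$$\kappa(\hat\Gamma)\le\epsilon.\tag{C.7}$$

Suppose instead that $F\ge f$. Then $\beta\ge f/2$ and $\epsilon\le\sqrt\beta/14$. We show that, outside a further event of probability at most $0.03$,
$$\kappa(\hat\Gamma)^2\ge\beta/10.\tag{C.8}$$

*Long records.* By (C.2), $E\|\hat\Gamma-\Gamma\|_F^2\le Cm^2/n$, while $\Gamma\succeq\delta^2I/\Lambda$. Hence there is an absolute $C_0$ such that, for $n\ge C_0m^2\delta^{-4}$, we have $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$ with probability at least $0.99$.

Take $a\in\mathcal Z$ with $a_1=1$, and let $v=a-u\in\mathcal V$. Since $u^T\Gamma v=0$ and $\|a\|_\Gamma^2\ge\sigma^2$, we have $\|v\|_\Gamma^2\ge\beta\|a\|_\Gamma^2$ and $\|u\|_\Gamma\le\|a\|_\Gamma$. By (C.6),
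$$\frac{a^T\hat\Gamma v}{\|a\|_{\hat\Gamma}\|v\|_{\hat\Gamma}}\ge\frac{\|v\|_{\hat\Gamma}-\epsilon\|u\|_{\hat\Gamma}}{\|a\|_{\hat\Gamma}}\ge\frac{\sqrt\beta}2-2\epsilon\ge\sqrt{\beta/10}.$$

*Short records.* Let $n<C_0m^2\delta^{-4}$. Apply (C.3) in the filtration of $z$ alone, with $\zeta=e$, $\lambda=\delta^2$ and
$$\phi_k=(z_{k+1}-e_{k+1},z_k,\dots,z_{k-m+1})^T .$$
The logarithm is again at most $Cm$, so $\|g\|_{V^{-1}}^2\le n\epsilon^2\sigma^2$.

For $a\in\mathcal Z$ with $a_1=1$, identified with its first $m+1$ entries, $a^Ts_k=e_{k+1}+a^T\phi_k$. Completing the square,
$$n\|a\|_{\hat\Gamma}^2+\delta^2|a|^2=\sum_ke_{k+1}^2+2a^Tg+a^TVa\ge\sum_ke_{k+1}^2-n\epsilon^2\sigma^2 .$$
By (C.4), the left side is at most $n(1+\epsilon^2)\|a\|_{\hat\Gamma}^2$.

The signal $e-\nu$ has variance $\beta\sigma^2$, and $e+\nu$ has spectral density at most $4\sigma^2$. The average of $e^2-\nu^2$ has mean $\beta\sigma^2$ and, by (C.2), variance at most $8\beta\sigma^4/n$. For large $C_2$, Chebyshev's inequality gives, with probability at least $0.99$,
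$$\frac1n\sum_ke_{k+1}^2\ge\|u\|_{\hat\Gamma}^2+\beta\sigma^2/2 .$$

By (C.5), $\sigma^2\ge\|u\|_{\hat\Gamma}^2/2$. The minima $r_z,r_{xz}$ associated with $\hat\Gamma$ therefore satisfy
$$(1+\epsilon^2)r_z\ge\Big(1+\frac\beta4-\frac{\epsilon^2}2\Big)\|u\|_{\hat\Gamma}^2\ge\Big(1+\frac\beta4-\frac{\epsilon^2}2\Big)r_{xz}.$$
As $\epsilon^2\le\beta/12$, identity (C.1) gives (C.8).

### C.3 The quantized statistic

Put $\Omega=\hat\Gamma+\Theta$. Conditionally on the signals, Lemma C.1 gives $(1-\epsilon)\Omega\preceq\hat\Gamma^Q\preceq(1+\epsilon)\Omega$ with probability at least $0.99$. On this event,
$$|a^T(\hat\Gamma^Q-\Theta-\hat\Gamma)v|\le\epsilon\|a\|_\Omega\|v\|_\Omega$$
for all $a,v$, and so
$$\frac{\kappa(\hat\Gamma;\Omega)-\epsilon}{1+\epsilon}\le\hat\kappa\le\frac{\kappa(\hat\Gamma;\Omega)+\epsilon}{1-\epsilon}.$$

We have $\Omega\succeq\hat\Gamma$. In the other direction, (C.4) gives, for $a\in\mathcal Z$ and $v\in\mathcal V$,
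$$\|a\|_\Omega^2\le10N_z\|a\|_{\hat\Gamma}^2,\qquad \|v\|_\Omega^2\le10\max\{N_x,N_z\}\|v\|_{\hat\Gamma}^2 .$$
Hence
$$\frac{\kappa(\hat\Gamma)}{10\sqrt{\mathcal N}}\le\kappa(\hat\Gamma;\Omega)\le\kappa(\hat\Gamma).$$

If $F=0$, then (C.7) gives $\hat\kappa\le4\epsilon$. If $F\ge f$, then (C.8) gives $\hat\kappa\ge c\sqrt{f/\mathcal N}-\epsilon>4\epsilon$ for large $C_2$. The excluded events have total probability at most $0.08$. ∎

## Appendix D. Proof of Theorem 6.1

We keep the notation $\Gamma,u,\beta$ of Appendix C. If $F=0$, then $u\in\mathcal Z$ is $\Gamma$-orthogonal to $\mathcal V$, so $\sigma_{\min}(R)=0$.

If $F\ge f$, then (C.1) gives $\kappa(\Gamma)^2\ge\beta\ge f/2$. Rescaling the coordinates does not change $\kappa(\Gamma)$, and the correlation matrix of $s_k$ is at least $\Lambda^{-2}\operatorname{diag}(\delta_z^2I_{m+1},\delta_x^2I_m)$. Therefore
$$\sigma_{\min}(R)\ge\Lambda^{-2}\delta_z\delta\sqrt{f/2}.\tag{D.1}$$

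Consider two distinct samples $(z_k,w_{k+j})$ with correlation $\rho$. The spectral floor gives $1-\rho^2\ge\delta_z^2/\Lambda^2$. Let $U_k$ be this pair after whitening. Since both variances are at least $1/\Lambda$, the spectral density of $U$ has norm at most $C/(1-\rho^2)$. Its trace has average $2$, so Parseval's identity gives
$$\sum_{t\in\mathbb Z}\|E\{U_0U_t^T\}\|_F^2\le\frac C{1-\rho^2}.$$

Arcones' inequality [21, Lemma 1] implies that any centred, even, square-integrable function $\varphi$ of these standard bivariate Gaussian vectors satisfies
$$|E\{\varphi(U_0)\varphi(U_t)\}|\le2\|E\{U_0U_t^T\}\|_F^2\ E\varphi(U_0)^2 .$$
The centred product of the two signs is such a function. Hence $\operatorname{Var}\hat\gamma\le C/\big(n(1-\rho^2)\big)$.

By Van Vleck's formula, $\rho=\sin(\pi E\hat\gamma/2)$. Taylor's theorem then gives, for $\hat\rho=\sin(\pi\hat\gamma/2)$,
$$E|\hat\rho-\rho|\le\frac\pi2\sqrt{(1-\rho^2)\operatorname{Var}\hat\gamma}+\frac{\pi^2}8\operatorname{Var}\hat\gamma\le\frac C{\sqrt n}+\frac C{n\delta_z^2}.$$
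Since $n\ge\delta_z^{-4}$, this is at most $C/\sqrt n$.

The matrix $\hat R-R$ consists of two Toeplitz blocks with $2m$ diagonals each, so $E\|\hat R-R\|\le Cm/\sqrt n$. For large $C_3$, the inequalities of Markov and Weyl give
$$|\sigma_{\min}(\hat R)-\sigma_{\min}(R)|\le C_3m/\sqrt n$$
with probability at least $3/4$. For large $C_4$, the right side of (D.1) exceeds $2C_3m/\sqrt n$. The test is therefore reliable. ∎
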